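\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[top=1.2in,bottom=1.2in,left=0.9in,right=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{\Large Muon meets Poincar\'e: Ergodicity, Sharp Bias and Polynomial Complexity\\ of the Momentum-Tamed Langevin Algorithm}
\author{Claude}
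\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Makras and Sabanis introduced a kinetic Langevin sampler on matrix spaces that becomes regularised Muon at zero temperature. For smooth dissipative potentials they proved that the underlying diffusion converges exponentially, at an unquantified rate, and that the algorithm has bounded moments when the friction and the inverse temperature are large. We prove that the algorithm itself converges, for every friction, temperature and taming parameter. We assume only a $C^2$ potential with an $L_0/L_1$ Hessian bound and a Poincar\'e inequality for the target. The scheme is then geometrically ergodic in weighted total variation, uniformly in the stepsize $\lambda$, and its bias has exact order $\lambda$. The relaxation time, the inverse stepsize threshold and the total variation bias constant are polynomial in the dimension, the Poincar\'e constant and the other parameters. Accuracy $\varepsilon$ therefore costs a polynomial times $\varepsilon^{-1}\log(1/\varepsilon)$ gradient evaluations. The Poincar\'e inequality is also necessary for our convergence bounds.
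\end{abstract}

\section{Introduction}

The Muon optimiser \citep{Jordan} moves a matrix of weights along its momentum after equalising the singular values of that momentum. \citet{MS} showed that a smoothed form of this update is the zero-temperature limit of a sampler for
\[
\pi(dx)\propto e^{-\beta U(x)}\,dx,\qquad x\in\R^{n\times m}.
\]
For a taming parameter $\delta>0$ they set
\begin{equation}\label{kinetic}
M(p)=(I_n+\delta pp^\top)^{1/2},\qquad K(p)=\delta^{-1}\Tr[M(p)-I_n],\qquad T(p)=\nabla K(p)=M(p)^{-1}p,
\end{equation}
and $[\Gamma(p)]_{ij}=\sum_{l}\partial [M(p)]_{il}/\partial p_{lj}$. Their diffusion with friction $\gamma>0$ is
\begin{equation}\label{sde}
dX_t=T(P_t)\,dt,\qquad
dP_t=\Big[-\nabla U(X_t)-\gamma P_t+\frac{\gamma}{\beta}\Gamma(P_t)\Big]dt+\sqrt{\frac{2\gamma}{\beta}}\,M(P_t)^{1/2}dB_t,
\end{equation}
where $B_t$ is a matrix Brownian motion. It preserves the probability measure $\mu\propto e^{-\beta H}$ with $H(x,p)=U(x)+K(p)$, whose position marginal is $\pi$. Their algorithm is its Euler--Maruyama scheme,
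\begin{equation}\label{scheme}
\begin{aligned}
X_{k+1}&=X_k+\lambda T(P_k),\\
P_{k+1}&=(1-\gamma\lambda)P_k-\lambda\nabla U(X_k)+\frac{\lambda\gamma}{\beta}\Gamma(P_k)+\sqrt{\frac{2\lambda\gamma}{\beta}}\,M(P_k)^{1/2}\xi_{k+1},
\end{aligned}
\end{equation}
with independent standard Gaussian matrices $\xi_k$. The velocity $T$ is bounded, while the force $\nabla U$ is left untamed and may grow superlinearly.

\citet{MS} prove two main results for $C^\infty$, $2$-dissipative potentials with an $L_0/L_1$ Hessian bound. The first is exponential convergence of \eqref{sde} in weighted total variation. Its minorization constant comes from a compactness argument, so the rate is not quantified. The second is a uniform moment bound for \eqref{scheme}. It requires two inequalities between the hyperparameters ($A_y<0$ and $A_p+A_3<0$ in their notation), which force
\begin{equation}\label{restriction}
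\gamma>dL_1/\sqrt\delta\quad\text{and}\quad\beta>d\delta,\qquad d=\min(n,m).
\end{equation}
Neither result says that the iterates approach the target. This leaves the following question.
\begin{quote}
\textit{(Q) For which potentials does the algorithm \eqref{scheme} sample from $\pi$, and at what cost?}
\end{quote}

\subsection{Contributions}

We work with $C^2$ potentials that satisfy the $L_0/L_1$ bound.
\begin{itemize}
\item We prove exponential convergence of the algorithm, uniformly in the stepsize, together with uniform exponential moment bounds. The restriction \eqref{restriction} is removed.
\item We show that the invariant law of the algorithm differs from $\mu$ by exactly order $\lambda$ in total variation. No third derivative of $U$ is used.
\item We obtain an iteration complexity that is polynomial in all parameters. Letting $\lambda\to0$ gives the convergence theorem of \citet{MS} with a polynomial relaxation time.
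\item We replace dissipativity by a Poincar\'e inequality, and show that this condition cannot be weakened.
\end{itemize}

\begin{theorem}[Convergence of the algorithm, informal]
Suppose that $\pi$ satisfies a Poincar\'e inequality. There is a constant $C_*$, polynomial in the dimension, the Poincar\'e constant, $L_0$, $L_1$, $\beta^{\pm1}$, $\gamma^{\pm1}$ and $\delta^{\pm1}$, such that for all $\lambda\le 1/C_*$, all starting points $z$ and all $k\ge0$,
\[
\|\mathcal L(X_k,P_k)-\mu\|_{\TV}\le \exp\big(C_*+\beta (H(z)-\min H)-k\lambda/C_*\big)+C_*\lambda .
\]
The order of the last term is optimal.
\end{theorem}

The proof has three ingredients. First, we evaluate the potential energy one step ahead, at $x+\lambda T(p)$. By convexity of $K$, the Euler error caused by a large force then has a favourable sign. Second, a discrete integration by parts converts the Poincar\'e inequality into a contraction of variances for the chain itself. This replaces hypoellipticity and controllability. Third, the same estimate applied to a killed chain shows that the algorithm leaves high regions where the force is small. This replaces dissipativity.

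The degree of our polynomial is universal but large, and we do not compute it. In particular, our stepsize threshold can be smaller than that of \citet{MS} when their hyperparameter conditions hold. The Poincar\'e constant of a multimodal target can itself be exponential in $\beta$. Our lower bound on the bias concerns the joint law of position and momentum.

\subsection{Related literature}

For the quadratic kinetic energy, \citet{DEMS} prove stepsize-uniform geometric ergodicity of many discretisations, assuming additive noise, a Lipschitz force and a radial confinement condition. \citet{Zhang} and \citet{Lehec} obtain polynomial complexity under a Poincar\'e inequality for globally H\"older or Lipschitz gradients. Their exponents are small and explicit, and their error bounds apply at a prescribed time horizon. For superlinear gradients the usual remedy is to tame the force. \citet{JLS} do so for kinetic schemes with strongly convex potentials. For overdamped schemes, \citet{LM} obtain a total variation complexity $\tilde O(\varepsilon^{-6})$ under a Poincar\'e inequality, weak convexity and weak dissipativity, and $\tilde O(\varepsilon^{-2})$ under a log-Sobolev inequality; see \citet{LN} for more recent error bounds. None of these results covers \eqref{scheme}, whose force is untamed and whose noise is degenerate and multiplicative.

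Relativistic kinetic energies were used for sampling by \citet{Lu}. \citet{Maddison} exploit their convexity and bounded gradient to stabilise explicit optimisation schemes. Continuous-time relativistic dynamics are studied in \citet{AT} and \citet{DNT}.

Several of our tools adapt known ideas. The correction to the energy in our Lyapunov function plays the role of the cross term of \citet{Wu} and \citet{MS}. The integration by parts is a discrete Bismut formula in the spirit of \citet{GW} and \citet{WZ}. Combining local regularity of a kernel with isoperimetry goes back to the conductance method \citep{LS}. Drift conditions at state-dependent times appear in \citet{MT}. Deducing the bias from a one-step defect and ergodicity is classical \citep{TT,LMS}.

\section*{Notation}

We identify $\R^{n\times m}$ with $\R^N$, $N=nm$, and write $z=(x,p)$. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, the operator norm is $\|\cdot\|$, and $\mathcal B_r(z)$ is the open ball. For a random variable $Y$, $\|Y\|_r=(\E|Y|^r)^{1/r}$. For a signed measure $\nu$ and a function $V\ge1$, $\|\nu\|_V=\int V\,d|\nu|$, and $\|\nu\|_{\TV}$ is the case $V=1$. The indicator of a set $A$ is $\I_A$.

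\section{Kinetic energy and the scheme}

Define a drift and two positive operators on $\R^N$ by
\[
b(p)=-\gamma p+\gamma\beta^{-1}\Gamma(p),\qquad \sigma(p)h=\sqrt{2\gamma/\beta}\,M(p)^{1/2}h,\qquad \Sigma=\sigma^2 .
\]
The chain $Z_k=(X_k,P_k)$ then reads
\begin{equation}\label{chain}
X_{k+1}=X_k+\lambda T(P_k),\qquad P_{k+1}=P_k+\lambda\big(b(P_k)-\nabla U(X_k)\big)+\sqrt\lambda\,\sigma(P_k)\xi_{k+1}.
\end{equation}
We denote its Markov kernel by $R$, and the semigroup of \eqref{sde} by $\mathcal P_t$. The singular values of $T(p)$ are $s_i/\sqrt{1+\delta s_i^2}$, where the $s_i$ are those of $p$. Hence
\[
|T(p)|\le\min(|p|,c_\delta),\qquad c_\delta=\sqrt{d/\delta}.
\]
The identity $M(p)T(p)=p$ and the definition of $\Gamma$ give
\begin{equation}\label{balance}
\dv(\Sigma e^{-\beta K})=2b\,e^{-\beta K}.
\end{equation}

For any $U\in C^2$ the coefficients of \eqref{sde} are locally Lipschitz. Its solution does not explode, because the position has bounded speed and $b,\sigma$ are Lipschitz (Lemma \ref{lem:K}). By the usual localisation, $Z_{\lfloor t/\lambda\rfloor}$ converges in law to the solution at time $t$ as $\lambda\to0$. If $e^{-\beta U}$ is integrable, \eqref{balance} shows that $\mu$ solves the stationary Fokker--Planck equation. It is therefore invariant for $\mathcal P_t$, by Echeverr\'ia's theorem \citep[Theorem 4.9.17]{EK}.

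\section{Assumptions \& associated Remarks}

\begin{assumption}\label{A1}
The potential $U$ is $C^2$, $e^{-\beta U}$ is integrable, and $\|\nabla^2U(x)\|\le L_0+L_1|\nabla U(x)|$ for all $x$.
\end{assumption}

\begin{assumption}\label{A2}
There is $C_P<\infty$ such that $\Var_\pi(f)\le C_P\,\pi(|\nabla f|^2)$ for all $f\in C_c^\infty$, and hence for all Lipschitz $f$.
\end{assumption}

\begin{remark}
Assumption \ref{A2} holds whenever $\liminf_{|x|\to\infty}\langle x,\nabla U(x)\rangle/|x|>0$ \citep{BBCG}. Thus every potential allowed in \citet{MS} is allowed here, including those of exponential growth such as $\cosh|x|$. The assumption also survives bounded perturbations of $U$. For example, $U=r+2\sin r$ with $r=\sqrt{1+|x|^2}$ satisfies both assumptions, although it has local minima at arbitrarily high levels.
\end{remark}

\begin{remark}
By Lemma \ref{lem:U}, $U$ attains its minimum, and we normalise $\min U=0$. Under Assumption \ref{A2} we also translate $x$ so that $\pi$ has mean zero.
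\end{remark}

Throughout, $\beta,\gamma,\delta>0$ and $0<a_0<a<1$ are arbitrary. We put $\bar a=(1+a)/2$, $L=\max(1,L_0,L_1)$,
\[
G(x)=1+|\nabla U(x)|,\qquad w(z)=G(x)+|p|,
\]
and we measure the size of the problem by
\[
\Theta=N+L+C_P+\beta+\frac1\beta+\gamma+\frac1\gamma+\delta+\frac1\delta+\frac1{a_0}+\frac1{a-a_0}+\frac1{1-a}.
\]
The term $C_P$ is omitted in statements that do not use Assumption \ref{A2}.

The letter $\ell$ denotes a universal exponent. The letter $C$ denotes a \emph{polynomial constant}, that is, a number in $[1,\Theta^\ell]$. Both may increase from line to line, and neither depends on $\lambda$ or on the state. We say that $\lambda$ is \emph{small} if $\lambda\le\Theta^{-\ell}$ for a sufficiently large universal $\ell$. Note that $C^N\le e^{C}$ after enlarging $C$ on the right.

\section{Main Results}

Let $\kappa=1/(1+4Lc_\delta)$. For $\lambda\ge0$ define
\begin{equation}\label{weight}
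\begin{gathered}
W(z)=\big(1+|p|^2+|p-\kappa\nabla U(x)|^2\big)^{1/2},\\
F(z)=U(x+\lambda T(p))+K(p)-\eta W(z),\qquad \V_\lambda=\exp(1+a\beta F).
\end{gathered}
\end{equation}
The constant $\eta>0$ is fixed in Proposition \ref{prop:lyap} and does not depend on $\lambda$. We often write $\V$ for $\V_\lambda$.

\begin{theorem}\label{main}
There is a universal exponent $\ell_*$ with the following property. Let Assumptions \ref{A1} and \ref{A2} hold, put $C_*=\Theta^{\ell_*}$, and let $0<\lambda\le1/C_*$. Then $e^{a_0\beta H}\le\V_\lambda\le e^{1+a\beta H}$, the kernel $R$ has a unique invariant probability measure $\mu_\lambda$, and for all $z$ and $k\ge0$,
\begin{align}
R^k\V_\lambda(z)&\le e^{C_*}\big(1+e^{-k\lambda/C_*}\V_\lambda(z)\big),\label{m1}\\
\|R^k(z,\cdot)-\mu_\lambda\|_{\V_\lambda}&\le e^{C_*-k\lambda/C_*}\,\V_\lambda(z),\label{m2}\\
\|\mu_\lambda-\mu\|_{1+H}&\le C_*\lambda,\qquad \|\mu_\lambda-\mu\|_{\V_\lambda}\le e^{C_*}\lambda.\label{m3}
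\end{align}
Moreover, for every such potential,
\begin{equation}\label{m4}
\liminf_{\lambda\to0}\lambda^{-1}\|\mu_\lambda-\mu\|_{\TV}>0 .
\end{equation}
\end{theorem}

The range $a_0<1$ is maximal, because $\mu(e^{\beta H})=\infty$. Since $|z|\le C(1+H)$ by Lemma \ref{lem:U}, \eqref{m1} bounds every polynomial moment uniformly in $k$ and $\lambda$. For the same reason, the norm $\|\cdot\|_{1+H}$ controls the Wasserstein-$1$ distance up to a polynomial constant. It also controls the total variation distance and the error in the expected objective.

\begin{proof}
We use Propositions \ref{prop:lyap}, \ref{prop:cons}, \ref{prop:minor} and \ref{prop:drift}, which are proved in the later sections. The bounds on $\V$ are in Proposition \ref{prop:lyap}, and \eqref{m1} is Proposition \ref{prop:drift}.

\emph{Ergodicity.} We follow \citet{HM}. Let $B\le e^C$ be the constant of Proposition \ref{prop:drift}. The set $\{\V\le8B^2\}$ lies in $\{H\le C\}$. By Propositions \ref{prop:minor} and \ref{prop:drift} there is $k_1\le C/\lambda$ such that $\mathsf P=R^{k_1}$ satisfies
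\[
\mathsf P\V\le\tfrac14\V+B^2,\qquad \|\mathsf P(z,\cdot)-\mathsf P(z',\cdot)\|_{\TV}\le\tfrac32\quad\text{if }s:=\V(z)+\V(z')\le 8B^2 .
\]
Put $\tilde\V=8B^2+\V$. Then $\|\mathsf P(z,\cdot)-\mathsf P(z',\cdot)\|_{\tilde\V}$ is at most $14B^2+s/4$ if $s\le8B^2$, and at most $18B^2+s/4$ otherwise. In both cases it is at most $\frac78(16B^2+s)=\frac78(\tilde\V(z)+\tilde\V(z'))$. Integrating against the positive and negative parts of a signed measure $\nu$ of mass zero gives $\|\nu\mathsf P\|_{\tilde\V}\le\frac78\|\nu\|_{\tilde\V}$.

Thus $\mathsf P$ has a unique fixed point $\mu_\lambda$ among probability measures that integrate $\V$, and $\mu_\lambda(\V)\le2B^2$. The measure $\mu_\lambda R$ is also such a fixed point, so $\mu_\lambda R=\mu_\lambda$. Dividing $k$ by $k_1$ and using \eqref{m1} for the remainder yields
\begin{equation}\label{erg}
\|R^k(z,\cdot)-\mu_\lambda\|_{\V}\le e^{C_1-k\lambda/C_1}\V(z)
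\end{equation}
with a polynomial constant $C_1$. This proves \eqref{m2}, and also uniqueness among all probability measures.

\emph{Bias.} For $\theta\in(0,1]$, H\"older's inequality and \eqref{erg} give
\[
\|R^k(z,\cdot)-\mu_\lambda\|_{\V^\theta}\le2e^{\theta C_1-\theta k\lambda/C_1}\V(z)^\theta .
\]
We have $\mu_\lambda-\mu=\sum_{k\ge0}(\mu R-\mu)R^k$, and $\mu R-\mu$ has mass zero. Summing the geometric series and applying Proposition \ref{prop:cons},
\[
\|\mu_\lambda-\mu\|_{\V^\theta}\le\frac{Ce^{\theta C_1}}{\theta\lambda}\|\mu R-\mu\|_{\V^\theta}\le\frac{Ce^{\theta C_1}}{\theta}\,\mu(w^\ell\V^\theta)\,\lambda .
\]
By Lemma \ref{lem:U}, $\mu(w^\ell\V)\le e^C$, so $\theta=1$ gives the second bound in \eqref{m3}. For the first, Jensen's inequality lets us choose $\theta=1/C$ with $\theta C_1\le1$ and $\mu(\V^{2\theta})\le e$. Then $\mu(w^\ell\V^\theta)\le C$ by Cauchy--Schwarz and Lemma \ref{lem:U}, and $1+H\le C\V^\theta$.

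\emph{Lower bound.} Let $f(z)=\sqrt{1+|x|^2}$. Then $|Rf-f|\le c_\delta\lambda$ and $\mu_\lambda(Rf-f)=0$, so
\[
c_\delta\lambda\,\|\mu_\lambda-\mu\|_{\TV}\ge\mu(Rf-f)=\tfrac12\lambda^2\big(\mu(\langle T,\nabla_x^2f\,T\rangle)+o(1)\big).
\]
The first-order term vanishes because $T$ is odd and $K$ is even. The Hessian $\nabla^2_xf$ is bounded and positive definite, which gives \eqref{m4}.
\end{proof}

\begin{corollary}[Complexity]
Under the assumptions of Theorem \ref{main}, let $\varepsilon\in(0,1)$ and $\lambda=\varepsilon/(2C_*)$. Then $\|R^k(z,\cdot)-\mu\|_{1+H}\le\varepsilon$ for all
\[
k\ge 2C_*^2\,\varepsilon^{-1}\big(2C_*+\beta H(z)+\log(2/\varepsilon)\big).
\]
\end{corollary}
\begin{proof}
Combine \eqref{m2} and \eqref{m3} with $1+H\le(1+\frac1{a_0\beta})\V\le e^{C_*-1}\V$ and $\V\le e^{1+\beta H}$.
\end{proof}

\begin{corollary}[The diffusion]\label{cor:sde}
Under the assumptions of Theorem \ref{main},
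\[
\|\mathcal P_t(z,\cdot)-\mu\|_{\V_0}\le e^{C_*-t/C_*}\V_0(z)\qquad\text{for all $z$ and $t\ge0$.}
\]
\end{corollary}
\begin{proof}
Let $f$ be continuous and compactly supported, with $|f|\le\V_0$. As $\lambda\to0$ we have $|f|\le(1+o(1))\V_\lambda$ and $R^{\lfloor t/\lambda\rfloor}f(z)\to\mathcal P_tf(z)$. Pass to the limit in \eqref{m2} and \eqref{m3}, and take the supremum over $f$.
\end{proof}

The weight \eqref{weight} is defined under Assumption \ref{A1} alone, and the last proof uses only \eqref{m2} and \eqref{m3}. The next result therefore shows that, without Assumption \ref{A2}, these two bounds cannot hold for all small $\lambda$ with any finite constant $C_*$.

\begin{theorem}[Necessity]
Let Assumption \ref{A1} hold. Suppose that $V\ge1$ is continuous with bounded sublevel sets, and that $\|\mathcal P_t(z,\cdot)-\mu\|_V\le c_1e^{-c_2t}V(z)$ for some $c_1,c_2>0$ and all $z$ and $t\ge0$. Then Assumption \ref{A2} holds.
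\end{theorem}
\begin{proof}
We combine the entropy bound of \citet{DV} with the argument of \citet{BBCG}. The case $t=0$ gives $\mu(V)<\infty$. Fix $t$ with $\mathcal P_tV\le V/4+\mu(V)$. There are then a ball $\mathcal B\subset\R^N$ and $c_3>0$ such that
\[
\log V-\log\mathcal P_tV\ge\log2-c_3\I_{\mathcal B}(x).
\]
Let $\phi(x)>0$ be smooth and constant outside a compact set, with $\pi(\phi^2)=1$. The semigroup $\tilde{\mathcal P}_t$ with potential $U-2\beta^{-1}\log\phi$ preserves $\tilde\mu=\phi^2\mu$. Its momentum drift differs from that of \eqref{sde} by the bounded field $2\beta^{-1}\nabla\log\phi$, and $\Sigma\succeq(2\gamma/\beta)I$. Girsanov's theorem gives
\[
\int\mathrm{KL}\big(\tilde{\mathcal P}_t(z,\cdot)\,\big|\,\mathcal P_t(z,\cdot)\big)\,\tilde\mu(dz)\le\frac{t}{\beta\gamma}\,\pi(|\nabla\phi|^2).
\]
The integrand is at least $\tilde{\mathcal P}_t\log V-\log\mathcal P_tV$. By invariance of $\tilde\mu$,
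\[
(\log2)\,\pi(\phi^2)\le\frac t{\beta\gamma}\pi(|\nabla\phi|^2)+c_3\,\pi(\phi^2\I_{\mathcal B}).
\]
This inequality is homogeneous in $\phi$. Given $f\in C_c^\infty$ with $\pi$-average $\bar f$ over $\mathcal B$, take $\phi=((f-\bar f)^2+s)^{1/2}$ and let $s\downarrow0$. The density of $\pi$ is bounded above and below on $\mathcal B$, so the Poincar\'e inequality of the ball bounds the last term by a multiple of $\pi(|\nabla f|^2)$.
\end{proof}

\section{Taming map \& Potential Properties}

\begin{lemma}\label{lem:K}
Let $S(p)=\langle T(p),p\rangle$. For all $p$ and $h$,
\begin{gather}
K(p+h)\le K(p)+\langle T(p),h\rangle+\tfrac12\langle h,M(p)^{-1}h\rangle,\label{major}\\
(1+\delta|p|^2)^{-3/2}I\preceq\nabla^2K(p)\preceq I,\label{hess}\\
|p|/\sqrt\delta-d/\delta\le K(p)\le S(p)\le c_\delta|p|,\qquad C^{-1}I\preceq\Sigma(p)\preceq C(1+|p|)I.\label{coerc}
\end{gather}
Moreover $|\Gamma|\le C$, and the derivatives of orders $1$ to $6$ of $K$, $b$, $\sigma$ and $\sigma^{-1}$ are bounded by $C$.
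\end{lemma}
\begin{proof}
Inequality \eqref{major} is the majorisation behind iteratively reweighted least squares \citep{FRW}. With $M=M(p)$ and $A=M(p+h)$,
\[
0\le\Tr[(A-M)M^{-1}(A-M)]=\Tr(M^{-1}A^2)-2\Tr A+\Tr M .
\]
Substituting $A^2=M^2+\delta(ph^\top+hp^\top+hh^\top)$ gives \eqref{major}, and hence the upper bound in \eqref{hess}.

The lower bound is from \citet{MS}, and we recall the argument. The function $s\mapsto\delta^{-1}\sqrt{1+\delta s^2}-\frac12(1+\delta r^2)^{-3/2}s^2$ on $[-r,r]$, extended by $+\infty$, is even and convex. Its sum over the singular values is therefore a convex function of the matrix \citep{Lewis}. Now let $r\downarrow|p|$. Convexity and $K(0)=0$ give $K\le S$, and the rest of \eqref{coerc} is read off from the singular values.

The derivative $M'$ of $M$ in direction $h$ solves $MM'+M'M=\delta(hp^\top+ph^\top)$. Let $v_i$ be an orthonormal eigenbasis of $M$, with eigenvalues $m_i\ge1$. Since $\sqrt\delta\,|p^\top v_i|\le m_i$,
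\[
|\langle v_i,M'v_j\rangle|\le\frac{\delta|h|(|p^\top v_i|+|p^\top v_j|)}{m_i+m_j}\le\sqrt\delta\,|h| .
\]
This bounds $M'$ and $\Gamma$. If $A\succeq I$, the solution $X$ of $AX+XA=Y$ satisfies $|X|\le|Y|/2$. Repeated differentiation of $M^2=I+\delta pp^\top$ and of $(M^{1/2})^2=M$ therefore bounds the derivatives of $M$ and $M^{1/2}$ of each fixed positive order by $C$. The claims follow, using $\|\sigma^{-1}\|\le C$ for the last one.
\end{proof}

\begin{lemma}\label{lem:U}
Under Assumption \ref{A1},
\begin{equation}\label{local}
G(x')\le2G(x)\quad\text{and}\quad\|\nabla^2U(x')\|\le2LG(x)\qquad\text{if }|x'-x|\le1/(2L).
\end{equation}
Moreover $U(x)\to\infty$ as $|x|\to\infty$, and with $\min U=0$ we have $w\le C(1+H)$. If Assumption \ref{A2} also holds, then
\[
|z|\le C(1+H(z)),\qquad e^{-C}\le\int e^{-\beta H}dz\le e^C,\qquad \mu(e^{\bar a\beta H})\le e^C,\qquad \mu((1+H)^\ell)\le C,
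\]
and $\mu$ satisfies a Poincar\'e inequality with constant $C$.
\end{lemma}
\begin{proof}
Since $\|\nabla^2U\|\le LG$, the function $\log G$ is $L$-Lipschitz, which gives \eqref{local}. Let $r=1/(10L)$ and let $v$ be a unit vector with $\langle v,\nabla U(x)\rangle=|\nabla U(x)|$. For $x'\in\mathcal B_{r/2}(x-rv)$, Taylor's formula gives
\begin{equation}\label{descent}
U(x')\le U(x)-\tfrac r2|\nabla U(x)|+\tfrac94r^2LG(x)\le U(x)+\tfrac r4\big(1-|\nabla U(x)|\big).
\end{equation}
Integrating over this ball yields
\begin{equation}\label{pointwise}
e^{-\beta U(x)}\le e^C\int_{\mathcal B_1(x)}e^{-\beta U},
\end{equation}
so $U\to\infty$. With $U\ge0$, \eqref{descent} gives $|\nabla U|\le1+40LU$. Together with \eqref{coerc} this proves $w\le C(1+H)$.

Under Assumption \ref{A2}, $\pi(|x|^2)\le NC_P$. A ball of radius $C$ thus carries half of the mass of $\pi$, and $U\ge0$ gives $\int e^{-\beta U}\le e^C$. Applying \eqref{pointwise} at a minimiser gives $\int e^{-\beta U}\ge e^{-C}$. The same bounds for $\int e^{-\beta K}$ follow from \eqref{coerc}.

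The Poincar\'e inequality implies $\pi(f\ge\pi(f)+t)\le3e^{-t/\sqrt{C_P}}$ for $1$-Lipschitz $f$ \citep{BL}. Hence $\pi(\mathcal B_1(x))\le e^{C-|x|/C}$, and \eqref{pointwise} gives $|x|\le C(1+U)$. Therefore $|z|\le C(1+H)$ and $\int e^{-(1-\bar a)\beta H}dz\le e^C$, which is the exponential moment bound. By Jensen's inequality $\mu(e^{H/C})\le e$, and the polynomial moments follow.

Finally, a log-concave probability measure has Poincar\'e constant at most a universal multiple of its second moment \citep{Bobkov}. This applies to the momentum marginal of $\mu$, and the Poincar\'e inequality tensorises.
\end{proof}

\section{Stability \& Lyapunov Condition}

\begin{proposition}\label{prop:lyap}
Let Assumption \ref{A1} hold. There is $\eta\in[1/C,1]$ such that, for small $\lambda\ge0$,
\begin{equation}\label{compare}
H-3w\le F\le H-w/C,\qquad e^{a_0\beta H}\le\V\le e^{1+a\beta H},
\end{equation}
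and, for small $\lambda>0$ and $\alpha\in\{a,\bar a\}$,
\begin{equation}\label{onestep}
Re^{\alpha\beta F}\le\exp\big(\lambda(C-w/C)\big)\,e^{\alpha\beta F}.
\end{equation}
\end{proposition}
\begin{proof}
Until $\eta$ is chosen, the constants do not depend on $\eta\in(0,1]$. Fix $z=(x,p)$, evaluate $b,\sigma,T,S,M$ at $p$ unless stated otherwise, and write
\[
g=\nabla U(x),\qquad h=\lambda b+\sqrt\lambda\,\sigma\xi,\qquad x_1=x+\lambda T,\qquad p_1=p+h-\lambda g,\qquad z_1=(x_1,p_1).
\]

\emph{The energy.} The segment from $x_1$ to $x_1+\lambda T(p_1)$ lies within distance $2c_\delta\lambda$ of $x$. By \eqref{local},
\[
U(x_1+\lambda T(p_1))-U(x_1)\le\lambda\langle g,T(p_1)\rangle+C\lambda^2G(x).
\]
Convexity of $K$ removes the force, however large it is:
\[
K(p_1)+\lambda\langle g,T(p_1)\rangle\le K(p_1+\lambda g)=K(p+h).
\]
We have $\langle T,b\rangle\le-\gamma S+C$, and $\langle b,M^{-1}b\rangle\le C(1+S)$ because $\langle p,M^{-1}p\rangle=S$. Hence \eqref{major} gives
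\[
K(p+h)-K(p)\le\lambda(C-\gamma S+C\lambda S)+\sqrt\lambda\,\langle\sigma T,\xi\rangle+\frac{2\gamma\lambda}\beta|\xi|^2 .
\]

\emph{The correction.} The function $W$ is convex in the pair $(p,g)$. With $y=p-\kappa g$, its gradient in $p$ is $v=(p+y)/W$, so $|v|\le2$, and its gradient in $g$ has norm at most $\kappa$. By \eqref{local} and the choice of $\kappa$,
\[
W(z_1)-W(z)\ge\langle v,h-\lambda g\rangle-\tfrac12\lambda G(x).
\]
Since $\kappa g=p-y$ and $W\ge\kappa|g|-|p|$,
\[
-\langle v,g\rangle=\frac{|y|^2-|p|^2}{\kappa W}=\frac{W^2-1-2|p|^2}{\kappa W}\ge|g|-\frac{1+3|p|}{\kappa}.
\]
Using $|p|\le C(1+S)$, we obtain $W(z_1)-W(z)\ge\lambda\big(\frac12|g|-C(1+S)\big)+\sqrt\lambda\langle\sigma v,\xi\rangle$.

\emph{The expectation.} Adding these bounds,
\[
F(z_1)-F(z)\le\lambda\Big[C-\gamma S+C(\eta+\lambda)S-\Big(\frac\eta2-C\lambda\Big)|g|\Big]+\sqrt\lambda\,\langle\sigma(T-\eta v),\xi\rangle+\frac{2\gamma\lambda}\beta|\xi|^2 .
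\]
The identity $MT=p$ gives $|\sigma(T-\eta v)|^2\le(2\gamma/\beta)S+C\eta(1+S)$. For $t<1/2$,
\[
\E e^{\langle u,\xi\rangle+t|\xi|^2}=(1-2t)^{-N/2}\exp\frac{|u|^2}{2(1-2t)} .
\]
Applying this with $t=2\alpha\gamma\lambda$ yields
\[
\log\E e^{\alpha\beta(F(z_1)-F(z))}\le\alpha\beta\lambda\Big[C-(1-\alpha)\gamma S+C(\eta+\lambda)S-\Big(\frac\eta2-C\lambda\Big)|g|\Big].
\]
Choose $\eta=\Theta^{-\ell}$ so small that $C\eta\le(1-\bar a)\gamma/4$ here, and that $3a\beta\eta w\le1+(a-a_0)\beta H$. The latter is possible by Lemma \ref{lem:U}. Then \eqref{onestep} follows for small $\lambda$.

Finally, $w/C\le W\le2w$ and $|U(x_1)-U(x)|\le2c_\delta\lambda w$. For small $\lambda$ this gives $H-3\eta w\le F\le H-w/C$, and hence \eqref{compare}.
\end{proof}

The bound \eqref{onestep} is a contraction where $w$ is large. Under our assumptions the remaining region may be unbounded, and we treat it in Section \ref{sec:drift}. From now on both assumptions are in force.

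\section{Approximate Invariance of the Gibbs Measure}

Let $\rho=\lambda^{-1/\ell_0}$, where the universal exponent $\ell_0$ is fixed in the next proof. Call a transition from $z$ to $z'$ \emph{regular} if $w(z')\le\rho$ and $|p'-p|\le\sqrt\lambda\,\rho$. Let $\bar R\le R$ be the sub-Markov kernel that keeps only regular transitions. For small $\lambda$,
\begin{equation}\label{regular}
\text{a transition from $z$ with noise $\xi$ is regular if }w(z)\le\sqrt\rho\text{ and }|\xi|\le\sqrt\rho .
\end{equation}
Indeed, \eqref{coerc} then gives $|p'-p|\le C\sqrt\lambda\,\rho^{3/4}$, and \eqref{local} gives $w(z')\le2w(z)+|p'-p|$.

\begin{proposition}\label{prop:cons}
For small $\lambda$ and all $\theta\in[0,1]$,
\[
\mu\bar R\le(1+\lambda^{3/2})\mu,\qquad \|\mu R-\mu\|_{\V^\theta}\le C\lambda^2\mu(w^\ell\V^\theta).
\]
\end{proposition}
\begin{proof}
Put $s=\sqrt\lambda$ and let $\varphi_p$ be the centred Gaussian density with covariance $\Sigma(p)$. Given $z$, the variable $u=(p'-p)/s$ has density $\varphi_p\big(u-s(b(p)-\nabla U(x))\big)$. The map $(x,p,u)\mapsto(x',p',u)$ preserves volume. Hence $\mu\bar R$ has a density with respect to $\mu$. It vanishes on $\{w>\rho\}$, and at a point $z'$ with $w(z')\le\rho$ it equals
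\begin{equation}\label{density}
\int_{|u|\le\rho}e^{\beta H(z')-\beta H(x,p)}\varphi_p\big(u-s(b(p)-\nabla U(x))\big)\,du,\qquad p=p'-su,\quad x=x'-s^2T(p).
\end{equation}
We show that \eqref{density} differs from $1$ by at most $C\lambda^2w(z')^\ell$.

\emph{Freezing the force.} Let $g=\nabla U(x'-s^2T(p'))$, which does not depend on $u$, and let $\omega=\Theta+w(z')+|u|$. By \eqref{local} and the Lipschitz continuity of $T$,
\begin{equation}\label{freeze}
|\nabla U(x)-g|\le s^3\omega^\ell,\qquad |U(x')-U(x)-s^2\langle g,T(p)\rangle|\le s^4\omega^\ell .
\end{equation}
Keeping $g$ fixed, define
\[
\Phi(t,p,u)=e^{-\beta K(p)+\beta t^2\langle g,T(p)\rangle}\varphi_p\big(u-t(b(p)-g)\big),\qquad \mathcal I(t,u)=e^{\beta K(p')}\Phi(t,p'-tu,u).
\]
By \eqref{freeze}, the logarithm of the integrand in \eqref{density} differs from $\log\mathcal I(s,u)$ by at most $s^4\omega^\ell$. By Lemma \ref{lem:K}, $|\partial_t^j\log\mathcal I|\le\omega^\ell$ for $1\le j\le4$, $|t|\le1$ and all $u$.

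These exponents, and those derived from them below, do not depend on $\ell_0$. We take $\ell_0$ to be at least four times each of them. For small $\lambda$ and $|u|\le\rho$ we then have $\omega\le3\rho$ and $s\omega^\ell\le1$. Since $\mathcal I(0,u)=\varphi_{p'}(u)$, it follows that
\[
|\partial_t^j\mathcal I(t,u)|\le\omega^\ell\varphi_{p'}(u),\qquad 0\le j\le4,\quad|t|\le s,\quad|u|\le\rho .
\]

\emph{Expansion.} We have $\mathcal I(-t,-u)=\mathcal I(t,u)$, so $\int_{|u|\le\rho}\mathcal I(t,u)\,du$ is even in $t$. By Taylor's formula, \eqref{density} equals
\[
\int_{|u|\le\rho}\Big(\mathcal I(0,u)+\frac{s^2}2\partial_t^2\mathcal I(0,u)\Big)du
\]
up to an error $Cs^4w(z')^\ell$. Since $\Sigma(p')\preceq C\rho I$, the $\varphi_{p'}$-mass of $\{|u|>\rho\}$ is at most $e^{C-\rho/C}\le\lambda^4$. By Cauchy--Schwarz, extending the integral to $\R^N$ adds an error of the same size as before.

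Now $\int\mathcal I(0,u)\,du=1$. At $t=0$ and $p=p'$ we have
\[
e^{-\beta K}\partial_t^2\mathcal I=\partial_t^2\Phi-2\langle u,\nabla_p\partial_t\Phi\rangle+\langle u,\nabla_p^2\Phi\,u\rangle .
\]
Integrating in $u$ before differentiating, we get
\[
e^{-\beta K}\int\partial_t^2\mathcal I(0,u)\,du=2\beta\langle g,T\rangle e^{-\beta K}-2\dv\big((b-g)e^{-\beta K}\big)+\dv\dv(\Sigma e^{-\beta K})=0 .
\]
The terms containing $g$ cancel each other, and the others cancel by \eqref{balance}. This proves the claim about \eqref{density}. Since $C\lambda^2\rho^\ell\le\lambda^{3/2}$, the first assertion follows.

\emph{Irregular transitions.} By \eqref{regular} and Lemma \ref{lem:U}, the measures $\mu(R-\bar R)$ and $\I_{\{w>\rho\}}\mu$ have mass at most $e^{C-\sqrt\rho/C}$. By Lemma \ref{lem:U} and Proposition \ref{prop:lyap}, the integral of $\V^{\bar a/a}$ against either is at most $e^C$. By H\"older's inequality, the integral of $\V$ against either is at most $e^{C-\sqrt\rho/C}\le\lambda^2$. Adding these contributions proves the second assertion.
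\end{proof}

\section{Minorization}

\subsection{Smoothing over short times}

We begin with a moment bound for recursions.

\begin{lemma}\label{lem:mom}
Let $r\ge2$ and $k\lambda\le\tau\le1$. Let $Y_{j+1}=Y_j+\lambda\alpha_j+\sqrt\lambda\,\Delta_j$ in a Euclidean space, where $Y_0$ is deterministic and the $\Delta_j$ are martingale differences. Suppose that $\|\alpha_j\|_r$ and $\|\Delta_j\|_r$ are at most $B_1+B_2\|Y_j\|_r$ for $j<k$, and that $2r\sqrt\tau B_2\le1$. Then
\[
\max_{j\le k}\|Y_j-Y_0\|_r\le2r\sqrt\tau\,(B_1+B_2|Y_0|).
\]
\end{lemma}
\begin{proof}
The inequality of \citet{Burk} for Hilbert-valued martingales gives $\|\sum_j\Delta_j\|_r\le(r-1)(\sum_j\|\Delta_j\|_r^2)^{1/2}$. The maximum $y$ is finite and therefore satisfies $y\le r\sqrt\tau\,(B_1+B_2|Y_0|+B_2y)$.
\end{proof}

We now introduce a scale $q$. Statements about $q$ are made for $q\ge\Theta^\ell$ and $\lambda\le q^{-\ell}$, with a sufficiently large universal $\ell$, and the constants $C$ and $\ell$ do not depend on $q$. With a universal exponent $\ell_1$ chosen in the next proof, set
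\[
\tau=q^{-\ell_1},\qquad k_q=\lfloor\tau/\lambda\rfloor\ge2,\qquad Q=R^{k_q},\qquad O=\{w<3q\}.
\]
For $D\subset\{w\le q\}$, write $Q_Df=\I_DQf$ and let $D^+$ be the open $q^{-3}$-neighbourhood of $D$. By \eqref{local}, the closure of $D^+$ lies in $O$. Since $|\nabla H|\le w$,
\begin{equation}\label{osc}
\beta|H(z')-H(z)|\le1\qquad\text{if }w(z)\le q\text{ and }|z'-z|\le q^{-3}.
\end{equation}

\begin{proposition}\label{prop:smooth}
There are $r_q\in[q^{-\ell},q^{-3}]$ and $\Lambda\in[1,q^\ell]$ such that the following hold for Borel functions and sets.
\begin{enumerate}
\item[(a)] If $0\le f\le1$ and $A\subset O$, then $\int_AQf\,d\mu\le(1+2\sqrt\lambda)\mu(f)+e^{-q}\mu(A)$.
\item[(b)] If $0\le f\le1$, $w(z)\le q$ and $|z'-z|\le r_q$, then $Qf(z)\le2Qf(z')+2e^{-q}$, and the same holds with $z$ and $z'$ exchanged.
\item[(c)] If $|f|\le1$ and $D\subset\{w\le q\}$ is bounded, then
\[
\Var_\mu(Q_Df)\le\Lambda\Big[(1+2\sqrt\lambda)\mu(f^2)-\mu\big((Q_Df)^2\big)+2e^{-q}\mu(D^+)\Big].
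\]
\end{enumerate}
\end{proposition}

\begin{proof}
Write $k=k_q$ and start the chain at $z=(x,p)\in O$.

\emph{Step 1: moments and proof of (a).} For $j\le k$ we have $|X_j-x|\le c_\delta\tau$. By \eqref{local}, $G(X_j)\le6q$ and $\|\nabla^2U(X_j)\|\le6Lq$ for every value of the noise. Define random operators on $\R^N$ by
\begin{equation}\label{J}
J_0=I,\qquad J_{j+1}y=J_jy+\sqrt\lambda\,\sigma'(P_j)[J_jy]\,\xi_{j+1},
\end{equation}
where $\sigma'(p)[h]$ is the derivative of $\sigma$ in direction $h$. Since $\|\xi_j\|_r\le\sqrt{Nr}$, Lemmas \ref{lem:K} and \ref{lem:mom} give, for all sufficiently large $\ell_1$,
\begin{equation}\label{short}
\max_{j\le k}\big(\|P_j-p\|_{q^2}+\|J_j-I\|_{q^2}\big)\le q^\ell\sqrt\tau,
\end{equation}
with $\ell$ independent of $\ell_1$. In particular $\|w(Z_j)\|_q\le q^\ell$. By \eqref{regular} and Markov's inequality, the probability of an irregular transition among the first $k$ is at most
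\[
2\lambda^{-1}(q^\ell/\sqrt\rho)^q\le2\lambda^{q/(4\ell_0)-1}\le e^{-q}.
\]
Thus $Qf\le\bar R^kf+e^{-q}$ on $O$. Proposition \ref{prop:cons} and $k\lambda\le1$ give $\mu\bar R^k\le(1+2\sqrt\lambda)\mu$, which proves (a).

\emph{Step 2: a cutoff.} Let $\psi_j=1-j/k$ and $\phi_j=(j/k)\psi_j$, and put
\[
\mathsf A=\lambda\sum_{j<k}\phi_j\nabla^2K(P_j)J_j,\qquad \bar\phi=\lambda\sum_{j<k}\phi_j=\frac{k\lambda}6(1-k^{-2})\ge\frac\tau{16}.
\]
By \eqref{short} and Lemma \ref{lem:K}, $\|\mathsf A/\bar\phi-\nabla^2K(p)\|_q\le q^\ell\sqrt\tau$. We fix $\ell_1$ so that this is at most $q^{-5}/(4e)$. From now on, exponents may depend on $\ell_1$. Take a smooth $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$, and set
\[
\chi=\chi_0\big(q^5|\mathsf A/\bar\phi-\nabla^2K(p)|\big).
\]
By \eqref{hess}, $\nabla^2K(p)\succeq q^{-5}I$. Together with Markov's inequality this gives
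\begin{equation}\label{cutoff}
\E(1-\chi)\le e^{-q},\qquad\|\mathsf A^{-1}\|\le32q^5/\tau\quad\text{on the support of }\chi .
\end{equation}

\emph{Step 3: integration by parts.} Fix a unit vector $v=(v_x,v_p)$. We offset a perturbation of $z$ in direction $v$ by a perturbation of the noise. Let $e_1,\dots,e_N$ be the standard basis of $\R^N$. Set $u^0_j=\psi_jv_p$ and $y^0_0=v_x$, and for $1\le i\le N$ set $u_j^i=\phi_je_i$ and $y^i_0=0$. For $0\le i\le N$ define
\begin{gather*}
h^i_j=J_ju^i_j,\qquad y^i_{j+1}=y^i_j+\lambda\nabla^2K(P_j)h^i_j,\\
\zeta^i_{j+1}=\lambda^{-1/2}\sigma(P_j)^{-1}\Big[J_{j+1}(u^i_{j+1}-u^i_j)-\lambda b'(P_j)h^i_j+\lambda\nabla^2U(X_j)y^i_j\Big].
\end{gather*}
The vector $\zeta^i_j$ depends only on $z,\xi_1,\dots,\xi_j$, and it is affine in $\xi_j$. On functions of $(z,\xi_1,\dots,\xi_k)$ consider the derivations
\[
\D_i=\I_{\{i=0\}}\partial_v+\sum_{j=1}^k\langle\zeta^i_j,\nabla_{\xi_j}\rangle .
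\]
We claim that $\D_iZ_j=(y^i_j,h^i_j)$. This is clear for $j=0$. If it holds for $j$, then differentiating \eqref{chain} gives $\D_iX_{j+1}=y^i_{j+1}$ and
\[
\D_iP_{j+1}=h_j^i+\sqrt\lambda\,\sigma'(P_j)[h_j^i]\xi_{j+1}+J_{j+1}(u^i_{j+1}-u^i_j)=J_{j+1}u^i_{j+1}.
\]
In particular $\D_0Z_k=(y_k^0,0)$, and $\D_iZ_k=(\mathsf Ae_i,0)$ for $i\ge1$. With $c_0=\chi$ and $(c_1,\dots,c_N)=-\chi\mathsf A^{-1}y^0_k$ we therefore have
\begin{equation}\label{kill}
\sum_{i=0}^Nc_i\,\D_iZ_k=0 .
\end{equation}

Let $f$ be bounded and $C^1$ with bounded gradient, and let $\Psi_i=c_if(Z_k)$. Then $\Psi_i$ is $C^1$ in $(z,\xi)$. The functions $\Psi_i$, their gradients and the $\zeta_j^i$ grow at most polynomially in $\xi$, locally uniformly in $z$. Gaussian integration by parts in each $\xi_j$ gives
\[
\E[\D_i\Psi_i]=\I_{\{i=0\}}\partial_v\E\Psi_i+\E[\Psi_i\mathcal S_i],\qquad \mathcal S_i=\sum_{j=1}^k\big(\langle\zeta^i_j,\xi_j\rangle-\dv_{\xi_j}\zeta^i_j\big).
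\]
No derivative of $\nabla^2U$ occurs, because $X_{j-1}$ does not depend on $\xi_j$. Summing over $i$ and using \eqref{kill},
\begin{equation}\label{bismut}
\partial_v\E[\chi f(Z_k)]=\E[f(Z_k)\mathcal M_v],\qquad\mathcal M_v=\sum_{i=0}^N(\D_ic_i-c_i\mathcal S_i).
\end{equation}

\emph{Step 4: size of $\mathcal M_v$.} By \eqref{short}, $J_j$, $h^i_j$ and $y^i_j$ have $L^{q^2}$ norm at most $q^\ell$. Since $|u^i_{j+1}-u^i_j|\le1/k\le2\lambda/\tau$, the variables $\zeta^i_j$ and $\dv_{\xi_j}\zeta^i_j$ have $L^{q^2}$ norm at most $q^\ell\sqrt\lambda$. The summands of $\mathcal S_i$ are martingale differences, so Lemma \ref{lem:mom} with $B_2=0$ gives $\|\mathcal S_i\|_{q^2/2}\le q^\ell$.

Next, apply $\D_i$ to \eqref{J} and write $J_j'=\D_iJ_j$. Then $J_0'=0$ and
\[
J'_{j+1}y=J'_jy+\sqrt\lambda\big(\sigma'(P_j)[J'_jy]+\sigma''(P_j)[h^i_j,J_jy]\big)\xi_{j+1}+\lambda\,\sigma'(P_j)[J_jy]\,\lambda^{-1/2}\zeta^i_{j+1}.
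\]
Lemma \ref{lem:mom} applies with $r=q^2/2$, with $B_1\le q^\ell$, and with the same $B_2$ as for \eqref{J}. Hence $J'_j$, $\D_i\mathsf A$ and $\D_iy^0_k$ have $L^{q^2/2}$ norm at most $q^\ell$. The product rule, \eqref{cutoff} and H\"older's inequality now give
\begin{equation}\label{Mbound}
\|\mathcal M_v\|_q\le q^\ell .
\end{equation}

\emph{Step 5: proof of (b).} It suffices to prove (b) and (c) for $f$ as in Step 3. Indeed, such functions approximate a bounded Borel function almost everywhere with respect to any finite measure, with the same bounds.

Let $0\le f\le1$ and $\bar f(z)=\E[\chi f(Z_k)]+e^{-q}$. By \eqref{cutoff}, $Qf\le\bar f\le Qf+e^{-q}$. By \eqref{bismut}, \eqref{Mbound} and H\"older's inequality,
\[
|\nabla\bar f|\le q^\ell(Qf)^{1-1/q}\le q^\ell\bar f^{\,1-1/q}\le eq^\ell\bar f\qquad\text{on }O,
\]
where the last step uses $\bar f\ge e^{-q}$. So $\bar f$ changes by a factor of at most $2$ over a distance $r_q=q^{-\ell}$, which proves (b).

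\emph{Step 6: proof of (c).} Let $|f|\le1$ and $\tilde f(z)=\E[\chi f(Z_k)]/\E\chi$. Then $|\tilde f-Qf|\le2e^{-q}$ on $O$. Applying \eqref{bismut} to $f$ and to $1$ gives $\partial_v\tilde f=\E[(f(Z_k)-\tilde f(z))\mathcal M_v]/\E\chi$. By Cauchy--Schwarz,
\[
|\nabla\tilde f|^2\le q^\ell\big(Q(f^2)-(Qf)^2+e^{-q}\big)\qquad\text{on }O.
\]
Let $\vartheta=(1-q^3\operatorname{dist}(\cdot,D))_+$. Then $|\nabla\vartheta|\le q^3\I_{D^+\setminus D}$ almost everywhere, and $\vartheta\tilde f$ is Lipschitz with compact support in $O$. The Poincar\'e inequality for $\mu$ (Lemma \ref{lem:U}) yields
\begin{align*}
\Var_\mu(Q_Df)&\le2\Var_\mu(\vartheta\tilde f)+2\mu\big((Q_Df-\vartheta\tilde f)^2\big)\\
&\le q^\ell\Big[\int_{D^+}\big(Q(f^2)-(Qf)^2\big)d\mu+\int_{D^+\setminus D}(Qf)^2d\mu+e^{-q}\mu(D^+)\Big].
\end{align*}
The two integrals add up to $\int_{D^+}Q(f^2)\,d\mu-\mu((Q_Df)^2)$. Applying (a) to $f^2$ and $D^+$ proves (c).
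\end{proof}

In what follows we put $n_q=\lceil6\Lambda q\rceil\le q^\ell$ and take $\lambda\le q^{-\ell}$ so small that $4\sqrt\lambda\,n_q\le1$. Then
\begin{equation}\label{numbers}
\frac{1+2\sqrt\lambda}{1+1/(2\Lambda)}\le1-\frac1{6\Lambda},\qquad\Big(1-\frac1{6\Lambda}\Big)^{n_q}\le e^{-q},\qquad(1+2\sqrt\lambda)^{n_q}\le2 .
\end{equation}

\subsection{Overlap in polynomial time}

\begin{proposition}\label{prop:minor}
There is a universal $\ell$ such that, if $E\ge\Theta$, $\lambda\le E^{-\ell}$ and $k\lambda\ge E^\ell$, then
\[
\|R^k(z,\cdot)-R^k(z',\cdot)\|_{\TV}\le\tfrac32\qquad\text{whenever }H(z),H(z')\le E .
\]
\end{proposition}
\begin{proof}
Let $q$ be a large universal power of $E$, and let $D=\{w\le q,\ H\le q\}$. By Lemma \ref{lem:U}, $D$ is bounded and $\mu(D^c)\le e^{C-q/C}$. Let $0\le f\le1$ and $f_0=f-\mu(f)$. Since $\mu((Q_Df_0)^2)\ge\Var_\mu(Q_Df_0)$, Proposition \ref{prop:smooth}(c) and \eqref{numbers} give
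\[
\Var_\mu(Qf)\le\Var_\mu(Q_Df_0)+3\mu(D^c)\le\Big(1-\frac1{6\Lambda}\Big)\Var_\mu(f)+e^{C-q/C}.
\]
By iteration, $g=Q^{n_q}f$ satisfies $\Var_\mu(g)\le q^\ell e^{C-q/C}$.

If $H(z)\le E$, then $w(z)\le q$, and \eqref{osc} gives $\mu(\mathcal B_{r_q}(z))\ge e^{-C-\beta E}q^{-\ell N}$. For a large enough power $q$ of $E$, this exceeds $100\Var_\mu(g)$. The $\mu$-average of $g$ over the ball is then within $\frac1{10}$ of $\mu(g)$. Averaging Proposition \ref{prop:smooth}(b) over the ball gives
\[
g(z)\ge\tfrac12\mu(g)-\tfrac18 .
\]
The same argument for $1-f$ gives $1-g(z')\ge\frac12(1-\mu(g))-\frac18$. Hence $g(z')-g(z)\le\frac34$. This proves the bound for $k=n_qk_q\le n_q/\lambda$, and the distance is nonincreasing in $k$.
\end{proof}

\section{Geometric Drift Condition}\label{sec:drift}

By \eqref{onestep} there is a polynomial constant $w_0$ such that
\begin{equation}\label{drift0}
R\V\le e^{C\lambda}\V\quad\text{everywhere},\qquad R\V\le e^{-\lambda}\V\quad\text{on }\{w>w_0\}.
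\end{equation}
It remains to treat states of high energy at which both the force and the momentum are moderate.

\subsection{Escape from high energy levels}

The idea is that a band of high energy has small $\mu$-measure, so the Poincar\'e inequality forces the chain to leave it. An exit through the top is unlikely. The chain has bounded speed, so the region above the band that it can reach has far smaller measure than a ball around the starting point.

\begin{lemma}\label{lem:escape}
There are polynomial constants $E$ and $t_0$ such that the following holds for small $\lambda$. If $w(z_0)\le w_0$ and $H(z_0)\ge E$, there is a stopping time $\nu$ with $1\le\nu\le t_0/\lambda$ and $\E_{z_0}\V(Z_\nu)\le\frac12\V(z_0)$.
\end{lemma}
\begin{proof}
We take $E$ to be a large universal power of $\Theta$ and put $q=E^3$. In this proof $C$ and $\ell$ do not depend on $E$, and $\Xi$ denotes any factor of the form $e^Cq^{\ell N}$. Thus $\log\Xi\le C\log E$. Normalise at $z_0=(x_0,p_0)$ by setting
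\[
\hat H=H-H(z_0),\qquad\hat\V=\V/\V(z_0),\qquad\hat\mu(dz)=e^{-\beta\hat H(z)}dz .
\]
The measure $\hat\mu$ is a constant multiple of $\mu$. Define
\[
\Omega=\big\{\hat\V>\tfrac14,\ |x-x_0|\le(n_q+1)c_\delta\big\},\qquad D=\Omega\cap\{\hat H\le E\}.
\]

\emph{Step 1: geometry.} By \eqref{compare} and $w(z_0)\le w_0$,
\begin{equation}\label{hatV}
\hat\V\le\exp(C+a\beta\hat H-w/C),\qquad\text{so}\qquad\hat H\ge w/C-C\quad\text{on }\Omega .
\end{equation}
Hence $D$ is a bounded subset of $\{w\le q\}$ containing $z_0$. By Lemma \ref{lem:U}, $\mu(D)\le\mu(H\ge E-C)\le\frac12$. The set $D^+$ has diameter at most $q^\ell$, and $\hat H\ge-C$ on it by \eqref{osc}. Therefore $\hat\mu(D^+)\le\Xi$. By \eqref{hatV}, we also have
\begin{equation}\label{top}
\hat\mu(\hat\V\,\I_{\Omega\setminus D})\le e^{C-(\bar a-a)\beta E}\int_\Omega e^{-(1-\bar a)\beta\hat H}dz\le e^{C-E/C}\int_\Omega e^{-|p|/C}dz\le\Xi\,e^{-E/C}.
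\end{equation}

\emph{Step 2: the exit law.} Let $Y_i=Z_{ik_q}$ and
\[
\iota=\min\{i\ge1:Y_i\notin D\}\wedge(n_q+1),\qquad\nu=k_q\iota,\qquad t_0=n_q+1 .
\]
The speed bound gives $|X_\nu-x_0|\le(n_q+1)c_\delta$. Hence $Y_\iota\notin\Omega$ implies $\hat\V(Y_\iota)\le\frac14$.

By \eqref{osc}, $\hat\mu(\mathcal B_{r_q}(z_0))\ge1/\Xi$. Average Proposition \ref{prop:smooth}(b) over this ball and apply part (a). For $0\le f\le1$ this gives
\begin{equation}\label{start}
Qf(z_0)\le\Xi\,\hat\mu(f)+4e^{-q}.
\end{equation}
Iterating part (a) with $A=D$ and using \eqref{numbers} gives $\hat\mu(Q_D^if)\le2\hat\mu(f)+\Xi e^{-q}$ for $i\le n_q$. Therefore
\begin{equation}\label{exit}
\E f(Y_\iota)\le\sum_{i=0}^{n_q}QQ_D^if(z_0)\le\Xi\big(\hat\mu(f)+e^{-q}\big).
\end{equation}
By \eqref{onestep} and \eqref{hatV}, $Q(\hat\V^{\bar a/a})\le e^{C+\beta E}$ on $D$. Since $Y_{\iota-1}\in D$, summing over the possible values of $\iota$ gives
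\begin{equation}\label{overshoot}
\E\,\hat\V(Y_\iota)^{\bar a/a}\le\Xi\,e^{\beta E}.
\end{equation}

\emph{Step 3: the chain does exit.} Since $\mu(D)\le\frac12$, every $g$ that vanishes outside $D$ satisfies $\Var_\mu(g)\ge\frac12\mu(g^2)$. For $|f|\le1$, Proposition \ref{prop:smooth}(c) and \eqref{numbers} then give
\[
\mu\big((Q_Df)^2\big)\le\Big(1-\frac1{6\Lambda}\Big)\mu(f^2)+2e^{-q}\mu(D^+).
\]
This inequality is homogeneous in the measure, so it holds for $\hat\mu$ as well. By iteration, $\hat\mu((Q_D^{n_q}\I_D)^2)\le\Xi e^{-q}$. By \eqref{start} and Cauchy--Schwarz,
\begin{equation}\label{stay}
\Pp(Y_\iota\in D)=QQ_D^{n_q}\I_D(z_0)\le\Xi\,e^{-q/2}.
\end{equation}

\emph{Step 4: conclusion.} By \eqref{overshoot}, the event $\{\hat\V(Y_\iota)>e^{E^2}\}$ contributes at most $\Xi e^{\beta E-E^2/C}$ to $\E\hat\V(Y_\iota)$. On its complement we distinguish $Y_\iota\notin\Omega$, $Y_\iota\in D$ and $Y_\iota\in\Omega\setminus D$. The first case contributes at most $\frac14$. For the second we use \eqref{stay}. For the third we use \eqref{top} and \eqref{exit} with $f=\min(1,e^{-E^2}\hat\V)\I_{\Omega\setminus D}$. Altogether,
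\[
\E\hat\V(Y_\iota)\le\tfrac14+\Xi\big(e^{\beta E-E^2/C}+e^{E^2-E^3/2}+e^{-E/C}\big).
\]
Since $\log\Xi\le C\log E$, this is at most $\frac12$ once $E$ is a large enough universal power of $\Theta$. Then $t_0$ is a polynomial constant, and the requirement $\lambda\le q^{-\ell}$ says that $\lambda$ is small.
\end{proof}

\subsection{The drift bound}

\begin{proposition}\label{prop:drift}
There is $B\in[1,e^C]$ such that $R^k\V\le Be^{-k\lambda/C}\V+B^2$ for small $\lambda$ and all $k\ge0$.
\end{proposition}
\begin{proof}
Let $E$ and $t_0\ge1$ be as in Lemma \ref{lem:escape}. Put $k_0=\lceil t_0/\lambda\rceil$ and $\varrho=2^{-1/k_0}$, so that $e^{-\lambda}\le\varrho\le e^{-\lambda/C}$. To each starting point $z$ we attach a stopping time $\nu$ with $1\le\nu\le k_0$.

\noindent\textbf{Domain (I).} If $w(z)>w_0$, take $\nu=1$.

\noindent\textbf{Domain (II).} If $w(z)\le w_0$ and $H(z)\ge E$, take $\nu$ from Lemma \ref{lem:escape}.

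\noindent\textbf{Domain (III).} Otherwise, take $\nu=k_0$.

By \eqref{drift0} and Lemma \ref{lem:escape}, $\E_z[\varrho^{-\nu}\V(Z_\nu)]\le\V(z)$ on the first two domains. By \eqref{drift0} and \eqref{compare}, we can choose $B\le e^C$ such that this expectation is at most $B$ on the third domain, and such that $R^k\V\le B\varrho^k\V$ for $k\le k_0$. We prove by induction that
\[
R^k\V\le B\varrho^k\V+B^2(1-\varrho^k).
\]
This holds for $k\le k_0$. For $k>k_0$, the strong Markov property and the induction hypothesis give
\[
R^k\V(z)\le B\varrho^k\,\E_z[\varrho^{-\nu}\V(Z_\nu)]+B^2\big(1-\varrho^k\,\E_z\varrho^{-\nu}\big).
\]
On the first two domains the claim follows from $\varrho^{-\nu}\ge1$. On the third, $\varrho^{-\nu}=2$, so the right side is at most $B^2\varrho^k+B^2(1-2\varrho^k)=B^2(1-\varrho^k)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Arnold and Toshpulatov(2024)]{AT} A. Arnold and G. Toshpulatov. Trend to equilibrium and hypoelliptic regularity for the relativistic Fokker--Planck equation. arXiv:2406.15139, 2024.

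\bibitem[Bakry et~al.(2008)]{BBCG} D. Bakry, F. Barthe, P. Cattiaux and A. Guillin. A simple proof of the Poincar\'e inequality for a large class of probability measures. \emph{Electron. Commun. Probab.}, 13:60--66, 2008.

\bibitem[Bobkov(1999)]{Bobkov} S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.}, 27:1903--1921, 1999.

\bibitem[Bobkov and Ledoux(1997)]{BL} S. G. Bobkov and M. Ledoux. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields}, 107:383--400, 1997.

\bibitem[Burkholder(1988)]{Burk} D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 157--158:75--94, 1988.

\bibitem[Donsker and Varadhan(1975)]{DV} M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Comm. Pure Appl. Math.}, 28:1--47, 1975.

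\bibitem[Duong et~al.(2026)]{DNT} M. H. Duong, H. D. Nguyen and W. Tao. Ergodicity and asymptotic limits for Langevin interacting systems with singular forces and multiplicative noises. arXiv:2601.04974, 2026.

\bibitem[Durmus et~al.(2021)]{DEMS} A. Durmus, A. Enfroy, \'E. Moulines and G. Stoltz. Uniform minorization condition and convergence bounds for discretizations of kinetic Langevin dynamics. arXiv:2107.14542, 2021.

\bibitem[Ethier and Kurtz(1986)]{EK} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem[Fornasier et~al.(2011)]{FRW} M. Fornasier, H. Rauhut and R. Ward. Low-rank matrix recovery via iteratively reweighted least squares minimization. \emph{SIAM J. Optim.}, 21:1614--1640, 2011.

\bibitem[Guillin and Wang(2012)]{GW} A. Guillin and F.-Y. Wang. Degenerate Fokker--Planck equations: Bismut formula, gradient estimate and Harnack inequality. \emph{J. Differential Equations}, 253:20--40, 2012.

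\bibitem[Hairer and Mattingly(2011)]{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser, 2011.

\bibitem[Johnston et~al.(2024)]{JLS} T. Johnston, I. Lytras and S. Sabanis. Kinetic Langevin MCMC sampling without gradient Lipschitz continuity -- the strongly convex case. \emph{J. Complexity}, 85, 2024.

\bibitem[Jordan et~al.(2024)]{Jordan} K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

\bibitem[Lehec(2024)]{Lehec} J. Lehec. Convergence in total variation for the kinetic Langevin algorithm. arXiv:2407.09301, 2024.

\bibitem[Leimkuhler et~al.(2016)]{LMS} B. Leimkuhler, C. Matthews and G. Stoltz. The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics. \emph{IMA J. Numer. Anal.}, 36:13--79, 2016.

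\bibitem[Lewis(1995)]{Lewis} A. S. Lewis. The convex analysis of unitarily invariant matrix functions. \emph{J. Convex Anal.}, 2:173--183, 1995.

\bibitem[Lov\'asz and Simonovits(1993)]{LS} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, 4:359--412, 1993.

\bibitem[Lu et~al.(2017)]{Lu} X. Lu, V. Perrone, L. Hasenclever, Y. W. Teh and S. Vollmer. Relativistic Monte Carlo. In \emph{AISTATS}, 2017.

\bibitem[Lytras and Mertikopoulos(2024)]{LM} I. Lytras and P. Mertikopoulos. Tamed Langevin sampling under weaker conditions. arXiv:2405.17693, 2024.

\bibitem[Lytras and Ntousis(2026)]{LN} I. Lytras and A. Ntousis. Error estimates for tamed Euler and randomized Euler schemes for SDEs with locally Lipschitz drift with applications to non-logconcave sampling and optimization. arXiv:2605.24937, 2026.

\bibitem[Maddison et~al.(2018)]{Maddison} C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue and A. Doucet. Hamiltonian descent methods. arXiv:1809.05042, 2018.

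\bibitem[Makras and Sabanis(2026)]{MS} N. Makras and S. Sabanis. Muon meets tamed Langevin: Momentum preconditioning beyond convex and gradient-Lipschitz potentials. arXiv:2610.02158, 2026.

\bibitem[Meyn and Tweedie(1994)]{MT} S. P. Meyn and R. L. Tweedie. State-dependent criteria for convergence of Markov chains. \emph{Ann. Appl. Probab.}, 4:149--168, 1994.

\bibitem[Talay and Tubaro(1990)]{TT} D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.}, 8:483--509, 1990.

\bibitem[Wang and Zhang(2013)]{WZ} F.-Y. Wang and X. Zhang. Derivative formula and applications for degenerate diffusion semigroups. \emph{J. Math. Pures Appl.}, 99:726--740, 2013.

\bibitem[Wu(2001)]{Wu} L. Wu. Large and moderate deviations and exponential convergence for stochastic damping Hamiltonian systems. \emph{Stochastic Process. Appl.}, 91:205--238, 2001.

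\bibitem[Zhang et~al.(2023)]{Zhang} M. Zhang, S. Chewi, M. Li, K. Balasubramanian and M. A. Erdogdu. Improved discretization analysis for underdamped Langevin Monte Carlo. In \emph{COLT}, 2023.

\end{thebibliography}
\end{document}
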